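# The Successor Measure Suffices for Zero-Shot Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The successor measure (SM) of a policy predicts its expected return for every reward function. We show that it also predicts risk, and does so stably. From any estimate of the SM with error $\varepsilon$, a convex program recovers the normalized return distribution of any reward to Wasserstein distance $O(\sqrt\varepsilon)$. From any zero-shot agent whose SMs and risk-neutral policies are $\varepsilon$-accurate, we construct a policy that is $O(\sqrt\varepsilon)$-optimal among all history-dependent policies, for any given Lipschitz utility or conditional value at risk. No further data is needed, the constants are independent of the horizon and the number of states, and both rates are optimal. For the full distributional successor measure, we show that horizon-free stability holds exactly for uniform Glivenko–Cantelli reward classes, and we find the sharp rate in the standard metrics.

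## 1 Introduction

Zero-shot reinforcement learning (RL) separates learning about an environment from being told what to do in it. The usual tool is the successor measure (SM; Dayan, 1993; Blier et al., 2021), which turns any reward function into a value function. Values are expectations, so risk appears to require a richer object. For this purpose Wiltzer et al. (2024a) introduced the *distributional successor measure* (DSM), the law of the random discounted occupancy measure, and learned it with an ensemble of generative models.

They also observed that the exact SM determines the transition kernel, and hence the DSM (their Proposition F.1). They did not regard this as a usable method, and held that algorithms based on the SM can compare policies only by their means. The inversion is indeed badly conditioned. An error $\varepsilon$ in the SM permits an error of order $\varepsilon/(1-\gamma)$ in the kernel, and rolling out that kernel gives a bound of order $\varepsilon/(1-\gamma)^2$ on normalized return distributions. At long horizons, an accurate SM can leave the kernel completely undetermined.

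This paper proves that the distributional information survives even when the kernel is lost.

- **Evaluation.** An SM with error $\varepsilon$ yields every return distribution with error $O(\sqrt\varepsilon)$. Accuracy on average over states is enough for an average guarantee (Theorem 4.1).
- **The DSM.** We characterize the metrics in which the SM stably determines the DSM. In the standard ones, the worst-case error has the order of that of an empirical measure on $1/\varepsilon$ samples (Theorems 4.3 and 4.4).
- **Control.** An $\varepsilon$-accurate risk-neutral zero-shot agent yields an $O(\sqrt\varepsilon)$-optimal risk-sensitive agent, which acts by switching among the policies it already has (Theorem 5.2).

None of these bounds involves the horizon, and the square root cannot be improved.

## 2 Background

We consider a Markov decision process (MDP) with Polish state space $\mathcal X$, finitely many actions, and discount $\gamma\in[1/2,1)$. Put $\alpha=1-\gamma$. Rewards are measurable functions $r:\mathcal X\to[0,1]$, and returns are normalized:
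$$G=\alpha\sum_{t\ge0}\gamma^t r(X_t)\in[0,1].$$
A stationary policy $\pi$ induces a Markov kernel $P^\pi$, written $P$ when $\pi$ is fixed. We write $\mu[g]=\int g\,d\mu$ and $\operatorname{osc}g=\sup g-\inf g$. Test functions are measurable. The letter $C$ denotes universal constants, which may change from line to line.

### 2.1 Successor Measure

The SM of $P$ is $\Psi_P=\alpha\sum_t\gamma^tP^t$. For bounded $g$, the value function $v=\Psi_Pg$ is the unique bounded solution of $v=\alpha g+\gamma Pv$.

An *estimate* $\hat\Psi$ is any bounded kernel of signed measures of total mass one. It need not be the SM of a Markov chain. Its error at $x$ is the total variation distance
$$\varepsilon_x=\sup_{0\le g\le1}|(\hat\Psi-\Psi_P)g(x)|,$$
which is the largest error it makes in predicting a value. We write $\|\hat\Psi-\Psi_P\|=\sup_x\varepsilon_x$.

### 2.2 Distributional Successor Measure

Given $X_0=x$, let $\eta_P(x)$ be the law of $G$. The DSM $\daleth_P(x)$ is the law of $M=\alpha\sum_t\gamma^t\delta_{X_t}$. Since $G=M[r]$, it determines the joint law of the returns of all rewards.

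A *reward class* $F$ is a countable family of functions with oscillation at most one. It defines the seminorm $\|\mu-\mu'\|_F=\sup_{r\in F}|\mu[r]-\mu'[r]|$ and the Wasserstein distance
$$\overline W_F(\daleth_P,\daleth_Q)=\sup_x\,\sup_f\,\big|\daleth_P(x)[f]-\daleth_Q(x)[f]\big|,$$
where $f$ ranges over functions that are 1-Lipschitz for $\|\cdot\|_F$. Each uncountable class used below has a countable subclass with the same seminorm.

## 3 A Bellman Equation Without Transitions

We treat returns and occupancy measures together. Let $\phi$ map $\mathcal X$ into a convex set $\mathcal Z$ of diameter at most $\Delta$, and put $Z=\alpha\sum_t\gamma^t\phi(X_t)$. We need two cases:

- $\mathcal Z$ is a closed subset of a separable Hilbert space. This includes $\phi=r$ and $Z=G$.
- $\mathcal Z=\mathscr P(\mathcal X)$ with total variation distance, $\phi(x)=\delta_x$, and $Z=M$.

Let $b_x(z)=\alpha\phi(x)+\gamma z$, and let $\nu_x$ be the law of $\alpha\sum_t\gamma^t\phi(X_{t+1})$ given $X_0=x$. Then $\mathbb E_xf(Z)=\nu_x[f\circ b_x]$. Define
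$$\mathcal G_xf=\frac{f\circ b_x-\gamma f}{\alpha}.$$

### 3.1 Statistics of the Return as Value Functions

Every Lipschitz statistic of $Z$ is the value function of a reward whose size does not grow with the horizon. Proofs of all statements are in Appendix B.

**Proposition 3.1.** *For Lipschitz $f:\mathcal Z\to\mathbb R$,*
$$\nu_x[f\circ b_x]=(\Psi_Pg)(x),\qquad g(y)=\nu_y[\mathcal G_yf].\tag{1}$$
*Moreover $\operatorname{osc}g\le3\Delta\operatorname{Lip}f$, and this bound holds with any Markov kernel in place of $\nu$.*

### 3.2 Stability

Equation (1) involves the dynamics only through the SM. Call any Markov kernel $\hat\nu$ from $\mathcal X$ to $\mathcal Z$ a *candidate*, and define its *residual* by
$$R_x(f)=\hat\nu_x[f\circ b_x]-\int\hat\nu_y[\mathcal G_yf]\,\Psi_P(dy\mid x).\tag{2}$$
Call $f$ *$L$-smooth* if its directional derivatives satisfy $|Df(z)v-Df(z')v|\le L\|z-z'\|\|v\|$ for all $v\in\mathcal Z-\mathcal Z$.

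**Proposition 3.2 (Error identity).** *Let $f$ be Lipschitz. Put $f_0=f$, $f_{t+1}=f_t\circ b_{X_t}$, and $h_t=\gamma^{-1}f_{t+1}-f_t$. Every candidate satisfies*
$$\hat\nu_x[f\circ b_x]-\mathbb E_xf(Z)=R_x(f)+\sum_{t\ge0}\mathbb E_xR_{X_t}(h_t).$$
*If $f$ is $L$-smooth, then $\operatorname{Lip}h_t\le\alpha\gamma^{2t}\Delta L$.*

Consecutive residuals nearly cancel, and the resulting factor $\alpha$ removes the horizon.

**Corollary 3.3.** *If $\|\Psi_P-\Psi_Q\|\le\varepsilon$ and $f$ is Lipschitz and $L$-smooth, then*
$$|\mathbb E^P_xf(Z)-\mathbb E^Q_xf(Z)|\le3\Delta\varepsilon\,(\operatorname{Lip}f+\Delta L).$$

## 4 Recovering Distributions from the SM

### 4.1 Return Distributions

Fix a reward $r$, an estimate $\hat\Psi$, and an integer $k\ge1$. Take $\mathcal Z=[0,1]$ and $\phi=r$. Let $\hat R_x$ be the residual (2) with $\hat\Psi$ in place of $\Psi_P$. Define the loss of a candidate by
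$$\ell(x)=\sup\big\{|\hat R_x(p)|:\ p\text{ a polynomial},\ \deg p\le k,\ |p'|\le1\text{ on }[0,1]\big\}.\tag{3}$$
The candidate predicts the return distribution $\hat\eta(x)=(b_x)_\sharp\hat\nu_x$.

The residual is affine in the first $k$ moments of the measures $\hat\nu_y$. For finite $\mathcal X$, minimizing the maximum or the average of $\ell$ is therefore a convex program in $k|\mathcal X|$ variables.

**Theorem 4.1 (Zero-shot distributional evaluation).** *The true kernel $\nu$ has $\ell(x)\le3\varepsilon_x$. For every candidate, with $\bar\ell(x)=\ell(x)+3\varepsilon_x$,*
$$W_1(\hat\eta(x),\eta_P(x))\le C\Big(\frac1k+\bar\ell(x)+k\,(\Psi_P\bar\ell)(x)\Big).$$
*In particular, for $\varepsilon>0$:*

*(a) Suppose $\|\hat\Psi-\Psi_P\|\le\varepsilon$, and take $k=\lceil\varepsilon^{-1/2}\rceil$. Every candidate with $\sup\ell\le3\varepsilon$ satisfies*
$$\sup_xW_1(\hat\eta(x),\eta_P(x))\le C\sqrt\varepsilon.$$

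*(b) Suppose $\rho$ is a probability measure with $\rho\Psi_P\le\Lambda\rho$ and $\int\varepsilon_x\,\rho(dx)\le\varepsilon$, and take $k=\lceil(\Lambda\varepsilon)^{-1/2}\rceil$. Every candidate with $\rho[\ell]\le3\varepsilon$ satisfies*
$$\int W_1(\hat\eta(x),\eta_P(x))\,\rho(dx)\le C\sqrt{\Lambda\varepsilon}.$$

A stationary distribution satisfies the hypothesis on $\rho$ with $\Lambda=1$. No procedure has a better worst-case rate, even on two states.

**Proposition 4.2.** *Let $\varepsilon\le1/2$ and $\alpha\le\varepsilon/400$. There are two-state kernels $P,Q$ and a reward such that $\|\Psi_P-\Psi_Q\|\le\varepsilon$ and $\sup_xW_1(\eta_P(x),\eta_Q(x))\ge\sqrt\varepsilon/30$.*

### 4.2 The Full DSM

The metric $\overline W_F$ compares the returns of all rewards in $F$ at once. Define its horizon-free modulus of continuity, and the worst-case error of an empirical measure, by
$$\omega_F(\varepsilon)=\sup_{\gamma,P,Q:\ \|\Psi_P-\Psi_Q\|\le\varepsilon}\overline W_F(\daleth_P,\daleth_Q),\qquad\mathcal E_n(F)=\sup_\mu\mathbb E\|\mu_n-\mu\|_F.$$
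Here $\mu_n$ is the empirical measure of $n$ independent samples from $\mu$. The class $F$ is *uniform Glivenko–Cantelli* if $\mathcal E_n(F)\to0$.

**Theorem 4.3 (Characterization of stability).** *For every reward class and $0<\varepsilon\le1/2$,*
$$\tfrac16\,\mathcal E_{\lfloor1/\varepsilon\rfloor}(F)\le\omega_F(\varepsilon)\le\inf_{n\ge1}\big(2\mathcal E_n(F)+6n\varepsilon\big).$$
*Hence $\omega_F(\varepsilon)\to0$ as $\varepsilon\to0$ if and only if $F$ is uniform Glivenko–Cantelli.*

In the standard metrics, the lower bound gives the correct order.

**Theorem 4.4 (Sharp rates).** *For $0<\varepsilon\le1/2$, the following hold up to constant factors. The factors are universal in the first two rows and depend only on $d$ in the others.*

| Reward class | $\omega_F(\varepsilon)$ |
|---|---|
| Unit ball of a separable reproducing kernel Hilbert space, with features of diameter 1 | $\sqrt\varepsilon$ |
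| All rewards on $S\ge2$ states | $\min\{1,\sqrt{S\varepsilon}\}$ |
| 1-Lipschitz functions on $[0,1]$ | $\sqrt\varepsilon$ |
| 1-Lipschitz functions on $([0,1]^2,\ell_\infty)$ | $\sqrt{\varepsilon\log(1/\varepsilon)}$ |
| 1-Lipschitz functions on $([0,1]^d,\ell_\infty)$, $d\ge3$ | $\varepsilon^{1/d}$ |

In the first row, $\|\cdot\|_F$ is the maximum mean discrepancy with which Wiltzer et al. (2024a) compare occupancy measures. In the last three, $\overline W_F$ is the nested Wasserstein metric of their contraction theorem. The second row shows what a separately learned DSM can add: information about the joint behaviour of a very rich class of rewards.

## 5 Zero-Shot Risk-Sensitive Control

In this section $\mathcal X$ is finite, of arbitrary size. Write $V_g^*$ for the optimal normalized value function of a reward $g$.

**Definition 5.1 (Accurate agent).** An *agent* is a finite set $\Pi$ of stationary policies with estimates $(\hat\Psi^\pi)_{\pi\in\Pi}$. It is *$\varepsilon$-accurate* in an MDP if

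1. $\|\hat\Psi^\pi-\Psi_{P^\pi}\|\le\varepsilon$ for all $\pi\in\Pi$, and
2. for every $g:\mathcal X\to[0,1]$, some $\pi\in\Pi$ satisfies $\Psi_{P^\pi}g\ge V_g^*-\varepsilon$ at all states.

Both requirements concern expected returns only. At test time the agent receives a reward $r$ and a 1-Lipschitz utility $f:[0,1]\to\mathbb R$, and must maximize $\mathbb Ef(G)$. Optimal policies for this problem generally depend on the history.

### 5.1 Planning over Geometric Windows

Let $\mathcal Q_\pi$ be the set of stochastic matrices $Q$ with $\|\hat\Psi^\pi-\Psi_Q\|\le\varepsilon$. Put
$$\tau=\max\{\sqrt\varepsilon,\alpha\},\qquad q=\alpha/\tau.$$
Let $T$ be geometric on $\{1,2,\dots\}$ with parameter $q$, independent of the trajectory. Define $u$ by iterating the following equation from $u_k(x,z)=f(z)$:
$$u_k(x,z)=\max_{\pi\in\Pi}\ \min_{Q\in\mathcal Q_\pi}\ \mathbb E_x^Q\Big[u_{k+T}\Big(X_T,\ z+\alpha\sum_{j=1}^T\gamma^{k+j}r(X_j)\Big)\Big].\tag{4}$$
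Here $k$ is the time and $z$ is the return accumulated up to and including time $k$. The *switching policy* $\hat\pi$ follows a maximizer of (4) for $T$ steps, and then chooses again with a fresh $T$. It is computed from the agent, $\varepsilon$, $\gamma$, $r$ and $f$ alone.

### 5.2 Optimality

**Theorem 5.2 (Zero-shot risk-sensitive control).** *Let $0<\varepsilon\le1$. In every MDP in which the agent is $\varepsilon$-accurate, and from every state $x$,*
$$\mathbb E_x^{\hat\pi}f(G)\ \ge\ u_0(x,\alpha r(x))\ \ge\ \sup_{\pi'}\mathbb E_x^{\pi'}f(G)-C\sqrt\varepsilon,$$
*where the supremum is over all randomized history-dependent policies.*

Two losses must be controlled. The adversary in (4) changes the dynamics in every window, and $u$ is not smooth, so the cancellation of Section 3 does not apply directly. We restore it by placing a smooth function between two regularizations of $u$. The agent also cannot react within a window. We bound that loss by averaging twice against a density with Lipschitz logarithm.

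Recall that $\mathrm{CVaR}_\beta(G)=\max_{\zeta\in[0,1]}\mathbb E[\zeta-(\zeta-G)^+/\beta]$ (Rockafellar & Uryasev, 2002).

**Corollary 5.3.**

*(a) For each initial state and level $\beta\in(0,1]$, an $\varepsilon$-accurate agent yields a policy that is $C\sqrt\varepsilon/\beta$-optimal for $\mathrm{CVaR}_\beta$.*

*(b) If one agent is $\varepsilon$-accurate in two MDPs, then for each reward and initial state, their sets of achievable return distributions are within Hausdorff distance $C\sqrt\varepsilon$ in $W_1$.*

**Proposition 5.4.** *Let $\varepsilon\le1/2$ and $\alpha\le\varepsilon/400$. There are two five-state MDPs, an agent that is $\varepsilon$-accurate in both, a reward, and a 1-Lipschitz utility, such that every policy is at least $\sqrt\varepsilon/120$ from optimal in one of the two MDPs.*

## 6 Related Work

The closest work is that of Wiltzer et al. (2024a), whose identification result is the exact counterpart of Section 4. Wiltzer et al. (2024b) give convergent algorithms for multivariate return distributions, including finite-state DSMs. Rowland et al. (2024) and Bringas Miranda et al. (2026) obtain near-minimax sample complexities for return distributions. The latter represent distributions by moments, as we do in (3), and moment recursions go back to Sobel (1982). All these methods use the transition kernel or samples from it. Kastner et al. (2023) show that matching values for a single reward does not suffice for risk-sensitive planning. Our results show that approximately matching them for all rewards does, when rewards are deterministic.

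SMs can be learned as generative models (Janner et al., 2020) or as factored densities (Touati & Ollivier, 2021). The latter work motivates Definition 5.1. Switching among policies at geometric times is due to Thakoor et al. (2022) and is developed by Farebrother et al. (2026), while Stojanovic & Proutiere (2026) switch at hitting times. These works optimize expected returns. Bagatella et al. (2026) extend zero-shot RL to nonlinear functions of the expected occupancy. Equation (4) combines geometric switching with robust dynamic programming (Iyengar, 2005) and with augmenting the state by the accumulated return (Bäuerle & Rieder, 2014; Pires et al., 2025).

Several of our tools come from probability and analysis. That convergence of resolvents implies convergence of processes is the classical Trotter–Kato principle, and our residual calculations are related to perturbed test functions (Ethier & Kurtz, 1986). The square-root passage from smooth test functions to Wasserstein distance appears in Rio (2009) and, without dimension dependence, in Bołbotowski & Bouchitté (2025). We use the regularization of Lasry & Lions (1986) and the Fourier smoothing of Bobkov & Ledoux (2021). Averaging supersolutions of Bellman equations is an idea of Krylov (2000), applied to switching systems by Barles & Jakobsen (2005).

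## 7 Conclusion

An agent that solves risk-neutral zero-shot RL to accuracy $\varepsilon$ already holds the information needed for distributional evaluation and risk-sensitive control to accuracy $\Theta(\sqrt\varepsilon)$ in the worst case, however long the horizon.

The results assume deterministic rewards and measure SM error in total variation. The control theorem needs accuracy at every state. It also makes no claim about running time, since the minimization in (4) need not be convex. An efficient version remains open, as does the gap in Theorem 4.3 for general reward classes.

## A Algorithms

**Evaluation.** Given $\hat\Psi$, $\varepsilon$ and $r$:

1. Set $k=\lceil\varepsilon^{-1/2}\rceil$.
2. Find a candidate $\hat\nu$ whose loss (3) is at most $3\varepsilon$ at every state.
3. Return $\hat\eta(x)=(b_x)_\sharp\hat\nu_x$.

**Control.** Given an agent, $\varepsilon$, $r$ and $f$:

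1. Solve (4).
2. At the current time $k$, compute $z=\alpha\sum_{j\le k}\gamma^jr(X_j)$ and choose a maximizer $\pi$ of (4) at $(k,X_k,z)$.
3. Draw $T\sim\mathrm{Geometric}(q)$, follow $\pi$ for $T$ steps, and return to step 2.

## B Proofs

We use the following form of Lasry–Lions regularization twice.

**Lemma B.1.** *Let $a$ be $K$-Lipschitz on a Hilbert space, let $\sigma>0$, and put $a^\sigma(y)=\sup_{y'}\{a(y')-|y-y'|^2/\sigma\}$. There is a $K$-Lipschitz, $(4/\sigma)$-smooth function $w$ with*
$$a\le w\le a^\sigma\le a+K^2\sigma/4.$$

*Proof.* Take $w(y)=\inf_{y'}\{a^\sigma(y')+2|y-y'|^2/\sigma\}$. The inequalities and the Lipschitz bound follow from the definitions. The function $w-2|\cdot|^2/\sigma$ is an infimum of affine functions, so it is concave. Also
$$w(y)+2|y|^2/\sigma=\inf_{y'}\big\{\big(a^\sigma(y')+|y'|^2/\sigma\big)+|y'-2y|^2/\sigma\big\}.$$
The expression in braces is jointly convex, so the left side is convex. A continuous function with these two properties has a $(4/\sigma)$-Lipschitz gradient (Lasry & Lions, 1986). ∎

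### B.1 The Bellman Equation and Its Stability

**Proof of Proposition 3.1.** Put $v(x)=\mathbb E_xf(Z)=\nu_x[f\circ b_x]$. The Markov property gives $Pv(x)=\nu_x[f]$. Thus $v-\gamma Pv=\alpha g$, which is (1).

Next, $\mathcal G_yf=f+(f\circ b_y-f)/\alpha$ and $\|b_y(z)-z\|\le\alpha\Delta$. Every value of $\mathcal G_yf$ is therefore within $\Delta\operatorname{Lip}f$ of the range of $f$. That range has length at most $\Delta\operatorname{Lip}f$. ∎

**Proof of Proposition 3.2.** The function $v(x)=\hat\nu_x[f\circ b_x]-R_x(f)$ is the value function of $y\mapsto\hat\nu_y[\mathcal G_yf]$. Its Bellman equation reads
$$v(x)=\hat\nu_x[f\circ b_x]-\gamma\hat\nu_x[f]+\gamma Pv(x).$$
Rearranging,
$$\hat\nu_x[f]=\gamma^{-1}R_x(f)+\mathbb E_x\big[\hat\nu_{X_1}[f\circ b_{X_1}]-R_{X_1}(f)\big].$$
Apply this at $X_t$ to $f_{t+1}$, which is determined by $X_0,\dots,X_t$. With $a_t=\mathbb E_x\hat\nu_{X_t}[f_{t+1}]$, we get
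$$a_t-a_{t+1}=\mathbb E_x\big[\gamma^{-1}R_{X_t}(f_{t+1})-R_{X_{t+1}}(f_{t+1})\big].$$
Since $R_x$ is linear, summation gives
$$a_0-a_n=R_x(f)+\sum_{t<n}\mathbb E_xR_{X_t}(h_t)-\mathbb E_xR_{X_n}(f_n).$$
Now $f_n(z)=f\big(\alpha\sum_{t<n}\gamma^t\phi(X_t)+\gamma^nz\big)$, so $a_n\to\mathbb E_xf(Z)$. The range bound in the previous proof gives $|R_y(f_n)|\le2\Delta\gamma^n\operatorname{Lip}f\to0$. This proves the identity.

Finally, $Dh_t(z)=Df_t(b_{X_t}(z))-Df_t(z)$. The function $f_t$ is $\gamma^{2t}L$-smooth and $\|b_{X_t}(z)-z\|\le\alpha\Delta$, which gives the Lipschitz bound. ∎

**Proof of Corollary 3.3.** Take the true kernel $\nu$ of $Q$ as a candidate for $P$. By Proposition 3.1, its residual on any Lipschitz $h$ is $(\Psi_Q-\Psi_P)g(x)$ for some $g$ with $\operatorname{osc}g\le3\Delta\operatorname{Lip}h$. Hence $|R_x(h)|\le3\Delta\varepsilon\operatorname{Lip}h$. Apply Proposition 3.2 and $\alpha\sum_t\gamma^{2t}\le1$. ∎

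### B.2 Evaluation

**Proof of Theorem 4.1.** By Proposition 3.1, every candidate satisfies $|R_x(p)-\hat R_x(p)|\le3\varepsilon_x\operatorname{Lip}p$. The true kernel has $R_x=0$, which proves the first claim. For any candidate and any polynomial of degree at most $k$, it follows that
$$|R_x(p)|\le\bar\ell(x)\operatorname{Lip}p.$$

Let $f$ be 1-Lipschitz on $\mathbb R$. We use two classical facts (DeVore & Lorentz, 1993):

- The Jackson kernel is an even, nonnegative trigonometric polynomial of degree at most $k$, with integral one and first absolute moment at most $C/k$.
- A trigonometric polynomial $A$ of degree at most $k$ satisfies Bernstein's inequality $\|A'\|_\infty\le k\|A\|_\infty$.

Convolve $\vartheta\mapsto f(2\cos\vartheta)$ with the Jackson kernel. The result has the form $p(2\cos\vartheta)$ with $\deg p\le k$. It is within $C/k$ of $f(2\cos\vartheta)$, and its first two derivatives are bounded by $2$ and $2k$. The map $z\mapsto\arccos(z/2)$ has bounded first and second derivatives on $[0,1]$. On that interval, therefore,
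$$|p-f|\le C/k,\qquad|p'|\le C,\qquad|p''|\le Ck.$$

Apply Proposition 3.2 to $p$. Each $h_t$ is a polynomial of degree at most $k$, so
$$|\hat\eta(x)[f]-\eta_P(x)[f]|\le\frac Ck+C\bar\ell(x)+Ck\,\alpha\sum_t\gamma^{2t}P^t\bar\ell(x).$$
Bound $\gamma^{2t}$ by $\gamma^t$ and take the supremum over $f$. Parts (a) and (b) follow by substituting $k$ and, for (b), integrating against $\rho$. They are trivial when $\varepsilon>1$ and $\Lambda\varepsilon>1$ respectively. ∎

All our lower bounds use one pair of chains.

**Lemma B.2.** *Let $\mu\in\mathscr P(\mathcal X)$, $\alpha\le\varepsilon\le1/2$, and $n=\lfloor1/\varepsilon\rfloor$. Let $P(\cdot\mid x)=\mu$ and $Q(\cdot\mid x)=(1-p)\delta_x+p\mu$, where $p=\alpha(1-\varepsilon)/(\gamma\varepsilon)\le1$. Then $\|\Psi_P-\Psi_Q\|\le\varepsilon$. For $X_0\sim\mu$ and every reward class $F$,*
$$\mathbb E^Q\|M-\mu\|_F\ge\tfrac16\,\mathbb E\|\mu_n-\mu\|_F.$$

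*Proof.* Since $\alpha/(\alpha+\gamma p)=\varepsilon$, we have $\Psi_Q(\cdot\mid x)=\varepsilon\delta_x+(1-\varepsilon)\mu$. Also $\Psi_P(\cdot\mid x)=\alpha\delta_x+\gamma\mu$. This proves the first claim.

Under $Q$, the chain holds independent samples $\xi_0,\xi_1,\dots$ from $\mu$ for independent geometric times. Thus $M=\sum_jw_j\delta_{\xi_j}$, where the weights are independent of the samples and $\mathbb Ew_j=\varepsilon(1-\varepsilon)^j$. By Jensen's inequality,
$$\mathbb E^Q\|M-\mu\|_F\ge\mathbb E\Big\|\sum_j\varepsilon(1-\varepsilon)^j(\delta_{\xi_j}-\mu)\Big\|_F.$$
The summands are independent and centred. By Jensen's inequality again, dropping those with $j\ge n$ does not increase the right side. As a function of each remaining coefficient, the right side is convex and minimized at zero, so we may also lower these coefficients to $\varepsilon(1-\varepsilon)^{n-1}$. Finally, $n\varepsilon(1-\varepsilon)^{n-1}\ge1/(2e)\ge1/6$. ∎

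**Proof of Proposition 4.2.** Use Lemma B.2 with $\mu$ uniform on $\{0,1\}$, $r(x)=x$, and $F=\{r\}$. A sum of $n$ independent signs has mean absolute value at least $\sqrt{n/2}$, by Khintchine's inequality. Under $P$, the return has mean $1/2$ and variance at most $\alpha/4$. Hence, for $X_0\sim\mu$,
$$\mathbb E^Q|G-\tfrac12|-\mathbb E^P|G-\tfrac12|\ge\frac{\sqrt\varepsilon}{12\sqrt2}-\frac{\sqrt\varepsilon}{40}\ge\frac{\sqrt\varepsilon}{30}.\tag{5}$$
The same gap holds from at least one initial state. ∎

**Proof of Theorem 4.3.** For the lower bound, fix $\mu$ and a finite $F'\subset F$. Test the chains of Lemma B.2 with the function $\|\cdot-\mu\|_{F'}$. Under $P$ its expectation is at most $|F'|\sqrt\alpha/2$. Let $\alpha\to0$, then let $F'$ increase to $F$, and then take the supremum over $\mu$.

For the upper bound, let $f$ be 1-Lipschitz for $\|\cdot\|_F$, and put
$$\tilde f(x_1,\dots,x_n)=f\Big(\frac1n\sum_i\delta_{x_i}\Big),\qquad f^{(n)}(\mu)=\mu^{\otimes n}[\tilde f].$$
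Then $|f^{(n)}-f|\le\mathcal E_n(F)$. For a signed measure $v$ of mass zero,
$$Df^{(n)}(\mu)v=\mu^{\otimes(n-1)}\Big[n\int\tilde f(x_1,\cdot)\,v(dx_1)\Big].$$
The function $\tilde f$ oscillates by at most $1/n$ in each coordinate, so the bracket is bounded by $\|v\|_{\rm TV}$. Total variation is subadditive over products. Hence $f^{(n)}$ is 1-Lipschitz and $2(n-1)$-smooth in total variation. By Corollary 3.3 with $\Delta=1$, its expectations under the two DSMs differ by at most $6n\varepsilon$. ∎

**Proof of Theorem 4.4.** *Upper bounds.* Suppose that a map $\phi$ into a separable Hilbert space, with image of diameter at most $\Delta$, satisfies
$$\|\mu-\mu'\|_F\le a+|\mu[\phi]-\mu'[\phi]|\quad\text{for all }\mu,\mu'.$$
Let $f$ be 1-Lipschitz for $\|\cdot\|_F$. The function $\tilde f(z)=\inf_\mu\{f(\mu)+|z-\mu[\phi]|\}$ is 1-Lipschitz on the Hilbert space, and $f(\mu)-a\le\tilde f(\mu[\phi])\le f(\mu)$. Apply Lemma B.1 to $\tilde f$ with $\sigma=7\Delta\sqrt\varepsilon$, and then apply Corollary 3.3. This gives
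$$\omega_F(\varepsilon)\le a+\sigma/4+3\Delta\varepsilon(1+4\Delta/\sigma)\le a+7\Delta\sqrt\varepsilon.\tag{6}$$

For the first row, take the feature map and $a=0$. For the second, take $a=0$ and let $\phi(x)$ be $\sqrt S/2$ times the $x$-th basis vector. The bound $\omega_F\le1$ is trivial.

For the remaining rows, extend a 1-Lipschitz $r$ by reflection to a 2-periodic function on $\mathbb R^d$. By Parseval's identity, its Fourier coefficients satisfy $\sum_m\pi^2|m|^2|\hat r(m)|^2\le1$. Convolution with $N(0,h^2I)$ changes $r$ by at most $h\sqrt d$. By Cauchy–Schwarz, we may therefore take $a=2h\sqrt d$ and
$$\phi(x)=\Big(\frac{e^{-\pi^2h^2|m|^2/2}\,e^{i\pi m\cdot x}}{\pi|m|}\Big)_{m\in\mathbb Z^d\setminus\{0\}}.$$
Up to a factor depending on $d$, $|\phi(x)|^2$ is at most $1$ for $d=1$, $\log(2/h)$ for $d=2$, and $h^{2-d}$ for $d\ge3$. Put $h=\varepsilon^{1/d}$ in (6).

*Lower bounds.* Apply Theorem 4.3 with the following lower bounds on the order of $\mathcal E_n(F)$.

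- In the first and third rows, the uniform measure on two points at distance at least $1/2$ gives $n^{-1/2}$.
- In the second row, the uniform measure gives $\frac S{2n}\mathbb E|\mathrm{Bin}(n,1/S)-n/S|$, which has order $\min\{1,\sqrt{S/n}\}$.
- For the uniform measure on the cube, $\mathbb EW_1(\mu_n,\mu)$ has order $\sqrt{\log n/n}$ when $d=2$ (Ajtai et al., 1984) and $n^{-1/d}$ when $d\ge3$ (Dudley, 1969). ∎

### B.3 Control: Preliminaries

Extend $f$ to $\mathbb R$ by constants, and shift it so that $0\le f\le1$. Recall that $\varepsilon\le\tau^2$ and $\mathbb E[\alpha T]=\tau$.

**The augmented state.** We let both the accumulated return and the time be real numbers. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. Put $s(t)=\chi(t)\gamma^{t/\alpha}$. Since $1\le\alpha^{-1}\log(1/\gamma)\le2$, we have $|s|+|s'|+|s''|\le Ce^{-|t|}$. For $y=(z,t)\in\mathbb R^2$, define
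$$\theta_x(y)=\big(z+\alpha s(t)r(x),\ t+\alpha\big).$$
A composition $\theta$ of $k$ such maps adds $\big(\alpha\sum_{j<k}s(t+j\alpha)r(x_j),\,k\alpha\big)$ to $y$. Therefore
$$|D\theta|+|D^2\theta|\le C,\qquad|\theta(y)-y|+|D\theta(y)-I|\le Ck\alpha.\tag{7}$$
Along a trajectory, put $Y_k=\theta_{X_k}(Y_{k-1})$, and let $Z_\infty$ be the limit of the first coordinate. If $Y_0=\theta_{X_0}(0)$, then $Z_\infty=G$.

For a function $v(x,y)$, write $\Theta v(x,y)=v(x,\theta_x(y))$ and $\|v\|_y=\max_x|v(x,y)|$. Matrices act on the variable $x$. Lipschitz and smoothness constants refer to $y$. The *window operator* is
$$\mathcal K_Qv(x,y)=\mathbb E^Q_{x,y}v(X_T,Y_T),\qquad\text{so that}\quad\mathcal K_Qv=Q\Theta\big(qv+(1-q)\mathcal K_Qv\big).$$

**The solution of (4).** Iterate $v\mapsto\max_\pi\min_{Q\in\mathcal Q_\pi}\mathcal K_Qv$ from $v(x,z,t)=f(z)$. The minima are attained because each $\mathcal Q_\pi$ is compact and contains $P^\pi$.

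Every iterate is within $\alpha\sum_js(t+j\alpha)\le Ce^{-t}$ of $f(z)$. The iteration contracts the norm $\sup e^t|v|$ of differences by the factor $\mathbb Ee^{-\alpha T}<1$. It therefore converges to a function $u$ with
$$u=\max_\pi\min_{Q\in\mathcal Q_\pi}\mathcal K_Qu,\qquad0\le u\le1,\qquad|u-f(z)|\le Ce^{-t}.\tag{8}$$
The function in (4) is $u_k(x,z)=u(x,z,(k+1)\alpha)$.

Each $\theta_x$ is nonexpansive for the pseudometric $|z-z'|+\alpha\sum_{j\ge0}|s(t+j\alpha)-s(t'+j\alpha)|$, so every iterate is 1-Lipschitz for it. This pseudometric is at most $C|y-y'|$. Hence $u$ is $C$-Lipschitz.

**Operators at fixed $y$.** Let $B$ be a stochastic matrix or the operator $B^*v=\max_aP_av$, where $P_a$ is the true transition matrix of action $a$. For $\sigma\in[\alpha,1]$ and $v\in\mathbb R^{\mathcal X}$, let $J^B_\sigma v$ be the unique solution $w$ of
$$w=B\big(\tfrac\alpha\sigma v+(1-\tfrac\alpha\sigma)w\big).$$
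The map $J^B_\sigma$ is monotone and commutes with adding constants, so it is nonexpansive in the supremum norm. We write $J^*$ and $J^\pi$ when $B=B^*$ and $B=P^\pi$, and we write $\mathcal K_\pi=\mathcal K_{P^\pi}$. Note that $J^\pi_\sigma\le J^*_\sigma$.

The Bellman equations give
$$\alpha g+\gamma J_1^Qg=\Psi_Qg,\qquad\alpha g+\gamma J_1^*g=V_g^*.\tag{9}$$
Since $J_\tau^Qv(x,y)=\mathbb E^Q_xv(X_T,y)$, the bounds (7) give
$$|\mathcal K_Qv-J_\tau^Qv|\le C\tau\operatorname{Lip}v.\tag{10}$$

**Lemma B.3.** *Let $v\in\mathbb R^{\mathcal X}$ and $\sigma,\sigma'\in[\alpha,1]$.*

*(a) $\|J^B_{\sigma'}v-v\|\le(2+\sigma'/\sigma)\|J^B_\sigma v-v\|$.*

*(b) There is $\pi\in\Pi$ such that every $Q\in\mathcal Q_\pi$ satisfies*
$$\|J_\sigma^Qv-J_\sigma^*v\|\le C\varepsilon\big(\|v\|+\|J^*_\sigma v-v\|/\sigma\big).$$

*Proof.* If $w=J^B_\sigma v$, the defining equation gives
$$J^B_{\sigma'}\big(w+\tfrac{\sigma'}\sigma(v-w)\big)=w.\tag{11}$$
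Part (a) follows by nonexpansiveness.

For (b), put $w=J^*_\sigma v$ and $g=w+(v-w)/\sigma$. Then $J_1^*g=w$ by (11). Choose $\pi$ by applying Definition 5.1(2) to an affine rescaling of $g$. For $Q\in\mathcal Q_\pi$ we have $\|\Psi_Q-\Psi_{P^\pi}\|\le2\varepsilon$. By (9), the function $c=J_1^Qg-w$ thus satisfies $\|c\|\le C\varepsilon\|g\|$.

Now apply (11) to $J_1^Qg=w+c$. This yields $J_\sigma^Q(v+(1-\sigma)c)=w+c$, and hence $\|J_\sigma^Qv-w\|\le2\|c\|$. ∎

The next lemma is the analogue of Corollary 3.3 for a single window.

**Lemma B.4.** *Let $\|\Psi_P-\Psi_Q\|\le2\varepsilon$. Let $w$ be bounded by $C$, $C$-Lipschitz, and $(C/\tau)$-smooth. Then, for every $y$,*
$$\|\mathcal K_Qw-\mathcal K_Pw\|_y\le C\varepsilon m,\qquad m=1+\|J_\tau^Pw-w\|_y/\tau.$$

*Proof.* Put $H=\mathcal K_Pw$ and $N=qw+(1-q)H$. By (7), both satisfy bounds of the same form as $w$. Define
$$g=\frac{\Theta N-\gamma H}\alpha=\frac{\Theta N-N}\alpha+\frac{w-H}\tau+H.$$
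By (7), $|\nabla\Theta N-\nabla N|\le C\alpha/\tau$, so $g$ is $(C/\tau)$-Lipschitz. By (7) and (10), $\|g\|_y\le Cm$. Also $H=P\Theta N=P(\alpha g+\gamma H)$, which means $H=J_1^Pg$.

By (9), the function $c=J_1^Qg-H$ equals $\gamma^{-1}(\Psi_Q-\Psi_P)g$. It is therefore $(C\varepsilon/\tau)$-Lipschitz, and $\|c\|_y\le C\varepsilon m$. The equation defining $J_1^Qg$ reads $H+c=Q(\Theta N+\gamma c)$. Subtracting the equation for $\mathcal K_Qw$, we find that $\Xi=H+c-\mathcal K_Qw$ satisfies
$$\Xi=(1-q)Q\Theta\Xi+Q\big[(q-\alpha)c-(1-q)(\Theta c-c)\big].$$
Since $\alpha=q\tau$, the bracket at a point $y'$ is at most $Cq\varepsilon(m+|y'-y|/\tau)$ in absolute value. After $k$ steps from $y$, we have $|y'-y|\le Ckq\tau$. Iterating the equation gives
$$\|\Xi\|_y\le C\varepsilon\sum_{k\ge0}q(1-q)^k(m+kq)\le C\varepsilon m.$$
Together with the bound on $c$, this proves the lemma. ∎

### B.4 Proof of Theorem 5.2

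Under $\hat\pi$, the values of $u(X_k,Y_k)$ at the decision times form a bounded submartingale, because $P^\pi\in\mathcal Q_\pi$. By (8), they converge to $f(G)$. This proves the first inequality.

For the second, we may assume that $\varepsilon$ is smaller than a universal constant.

**Step 1: an approximate supersolution suffices.** Suppose that for every utility there is a function $\Phi(x,y)$ with
$$|\Phi-u|\le C\sqrt\varepsilon,\qquad\Phi\ge B^*\Theta\Phi-C\alpha\sqrt\varepsilon.\tag{12}$$
Let $U(x,y)$ be the supremum of $\mathbb E_{x,y}f(Z_\infty)$ over all policies. Let $\mathcal R\in[0,1]$ be the supremum of $(U-u)(x,0)$ over all states and all 1-Lipschitz utilities.

For $t\ge0$, the process $Y$ started at $(z,t)$ equals $(z+s(t)z',\,t+t')$, where $(z',t')$ is the process started at $0$. So $U(x,z,t)$ and $u(x,z,t)$ are $s(t)$ times the corresponding values at $(x,0)$ for the 1-Lipschitz utility $f(z+s(t)\,\cdot)/s(t)$. Those values depend only on the restriction of the utility to $[0,1]$, and they commute with adding constants. Hence
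$$(U-u)(x,z,t)\le s(t)\mathcal R\qquad(t\ge0).$$

Take $n=\lceil1/\alpha\rceil$, so that $n\alpha\le2$ and $s(n\alpha)=\gamma^n\le1/2$. For any policy started at $(x,0)$, (12) gives
$$\mathbb Ef(Z_\infty)\le\mathbb EU(X_n,Y_n)\le\mathbb E\Phi(X_n,Y_n)+C\sqrt\varepsilon+\mathcal R/2\le u(x,0)+C\sqrt\varepsilon+\mathcal R/2.$$
Thus $\mathcal R\le C\sqrt\varepsilon$, and evaluating $U-u$ at $y=\theta_x(0)$ proves the theorem. It remains to construct $\Phi$.

**Step 2: $u$ is nearly invariant.** We claim that
$$\|J_\tau^*u-u\|_y\le C\tau\quad\text{for all }y.\tag{13}$$
Fix $y$ and call the left side $m$. By (8) and (10),
$$u\le\max_\pi\mathcal K_\pi u\le J_\tau^*u+C\tau.$$
Choosing the policy from Lemma B.3(b) in (8) gives, at $y$,
$$u\ge J_\tau^*u-C\tau-C\varepsilon(1+m/\tau).$$
Hence $m\le C\tau+C\sqrt\varepsilon\,m$, and (13) follows since $\varepsilon$ is small.

Suppose that $\tau=\alpha$. Then $\mathcal K_Q=Q\Theta$ and $J_\tau^B=B$, and (13) gives $\|B^*\Theta u-\Theta u\|_y\le C\alpha$. Applying Lemma B.3(b) to $\Theta u$, we get $u\ge B^*\Theta u-C\varepsilon$. Since $\varepsilon\le\alpha\sqrt\varepsilon$, the choice $\Phi=u$ satisfies (12).

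From now on, $\tau=\sqrt\varepsilon\le1/2$.

**Step 3: replacing the adversary by the true dynamics.** Define
$$\psi(x,y)=\min_{\xi\in\mathbb R^2}\{u(x,y+\xi)+|\xi|^2/\tau\}.$$
This function is $C$-Lipschitz, $|\psi-u|\le C\tau$, and every minimizer has $|\xi|\le C\tau$. We claim that for all $\pi\in\Pi$,
$$\mathcal K_\pi\psi\le\psi+m_\pi,\qquad m_\pi(y)=C\tau\big(\tau+\|J_\tau^\pi\psi-\psi\|_y\big).\tag{14}$$

Fix $\pi$ and a point $(x_0,y_0)$ with minimizer $\xi_0$. Put
$$\tilde u(x,y)=u(x,y+\xi_0)+|\xi_0|^2/\tau.$$
Let $Q\in\mathcal Q_\pi$ minimize $\mathcal K_Qu(x_0,y_0+\xi_0)$. By (7), a composition $\theta$ of $k$ steps satisfies
$$|\theta(y+\xi)-\theta(y)-\xi|\le Ck\alpha|\xi|.\tag{15}$$
Together with (8), this gives
$$\psi(x_0,y_0)=\tilde u(x_0,y_0)\ge\mathcal K_Q\tilde u(x_0,y_0)-C\tau^2.$$

Let $\lambda(y)=2\langle\xi_0,y\rangle/\tau$, a $C$-Lipschitz linear function. Taking $\xi=\xi_0+y'-y$ in the definition of $\psi$ shows that, for all $x,y,y'$,
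$$\psi(x,y)+\lambda(y)\le\tilde u(x,y')+\lambda(y')+|y-y'|^2/\tau.$$
In the notation of Lemma B.1, this says $(\psi+\lambda)^\tau\le\tilde u+\lambda$. Apply that lemma for each $x$, and subtract $\lambda$. We obtain a $C$-Lipschitz, $(4/\tau)$-smooth function $w$ with $\psi\le w\le\tilde u$. In particular $|w-\psi|\le C\tau$.

By Lemma B.4, at $(x_0,y_0)$,
$$\mathcal K_\pi\psi\le\mathcal K_\pi w\le\mathcal K_Qw+C\tau^2+C\tau\|J_\tau^\pi\psi-\psi\|_{y_0}.$$
At the same point, $\mathcal K_Qw\le\mathcal K_Q\tilde u\le\psi+C\tau^2$. This proves (14).

**Step 4: an averaging operator.** Fix a universal $C_0$ with $|\theta_x(y)-y|\le C_0\alpha$. Let $\xi$ have density proportional to $\exp(-|\xi|/(4C_0\tau))$ on $\mathbb R^2$, and put $\mathsf Av(x,y)=\mathbb Ev(x,y+\xi)$. Then $\mathbb E|\xi|\le C\tau$. For $C$-Lipschitz $v$, using (15),
$$|\mathsf Av-v|\le C\tau,\qquad|\mathsf A\Theta v-\Theta\mathsf Av|\le C\alpha\tau=Cq\tau^2.\tag{16}$$

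Put $\kappa=e^{q/4}$. A shift by at most $C_0\alpha$ changes the density by a factor of at most $\kappa$. Hence $\kappa^{-1}\mathsf A\Gamma\le\Theta\mathsf A\Gamma\le\kappa\mathsf A\Gamma$ for every bounded $\Gamma\ge0$.

Define $q'$ by $1-q'=(1-q)\kappa$, and put $\tau'=\alpha/q'$. Since $1-q'\le e^{-3q/4}$, we have
$$1-q'\le\kappa^{-1},\qquad q/2\le q'\le q,\qquad\tau\le\tau'\le2\tau.$$
Splitting an arbitrary bounded $\Gamma$ as $\Gamma^+-\Gamma^-$ now gives
$$(1-q)\Theta\mathsf A\Gamma\le(1-q')\mathsf A\Gamma+q\,\mathsf A\Gamma^-,\tag{17}$$
$$(1-q')\mathsf A\Gamma\le\Theta\mathsf A\Gamma+2q\,\mathsf A\Gamma^-.\tag{18}$$
For (17) we used $\kappa-\kappa^{-1}\le q$. For (18) we used $\kappa-(1-q')=q\kappa\le2q$.

**Step 5: first averaging.** Define
$$v=\mathsf A\psi+\frac{\Theta\mathsf A\psi-\mathsf A\psi}{q'},\qquad\Omega=J^*_{\tau'}v.$$
Then $|v-u|\le C\tau$. By (13), Lemma B.3(a) and nonexpansiveness, $|\Omega-v|\le C\tau$. We claim the sharper one-sided bound
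$$\Omega\le\mathsf A\psi+C\tau^2.\tag{19}$$

For any $\pi\in\Pi$, put $H=\mathcal K_\pi\psi$ and $\Gamma=\psi-H$. Both are $C$-Lipschitz, and $\Gamma^-\le m_\pi$ by (14). Apply $\mathsf A$ to the identity $H=P^\pi\Theta(\psi-(1-q)\Gamma)$. By (16) and (17),
$$\begin{aligned}\mathsf AH&\ge P^\pi\big[\Theta\mathsf A\psi-(1-q')\mathsf A\Gamma\big]-q(\mathsf Am_\pi+C\tau^2)\\&=P^\pi\big[q'v+(1-q')\mathsf AH\big]-q(\mathsf Am_\pi+C\tau^2).\end{aligned}$$
At fixed $y$, the last term does not depend on $x$. Iterating the inequality and using $q/q'\le2$, we obtain
$$J^\pi_{\tau'}v\le\mathsf AH+2\mathsf Am_\pi+C\tau^2\le\mathsf A\psi+3\mathsf Am_\pi+C\tau^2.\tag{20}$$

Now fix $y$, and choose $\pi$ by applying Lemma B.3(b) to $v(\cdot,y)$ with $\sigma=\tau'$. Then
$$\|J^\pi_{\tau'}v-\Omega\|_y\le C\varepsilon=C\tau^2.$$
It follows that $\|J^\pi_{\tau'}v-v\|_y\le C\tau$, and so $\|J^\pi_\tau v-v\|_y\le C\tau$ by Lemma B.3(a). For every $\xi$, the vector $\psi(\cdot,y+\xi)$ is within $C(\tau+|\xi|)$ of $v(\cdot,y)$. By nonexpansiveness,
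$$m_\pi(y+\xi)\le C\tau(\tau+|\xi|).$$
Thus $\mathsf Am_\pi(y)\le C\tau^2$, and (20) gives (19).

**Step 6: second averaging.** Put $\Gamma'=\mathsf A\psi-\Omega$, so that $(\Gamma')^-\le C\tau^2$ by (19). By the definition of $\Omega$, every action $a$ satisfies
$$\Omega\ge P_a\big[q'v+(1-q')\Omega\big]=P_a\big[\Theta\mathsf A\psi-(1-q')\Gamma'\big].$$
Apply $\mathsf A$, and then use (16) and (18):
$$\mathsf A\Omega\ge P_a\big[\Theta\mathsf A\mathsf A\psi-\Theta\mathsf A\Gamma'\big]-Cq\tau^2=P_a\Theta\mathsf A\Omega-C\alpha\tau.$$
Also $|\mathsf A\Omega-u|\le C\tau$, because $|\Omega-u|\le C\tau$ and $u$ is $C$-Lipschitz. Hence $\Phi=\mathsf A\Omega$ satisfies (12). ∎

### B.5 Consequences and the Lower Bound

**Proof of Corollary 5.3.** (a) The utilities $f_\zeta(z)=\beta\zeta-(\zeta-z)^+$ are 1-Lipschitz, and the value $u_0(x,\alpha r(x))$ is continuous in $\zeta$. Choose $\zeta\in[0,1]$ to maximize it, and run the corresponding switching policy. By Theorem 5.2, this policy has $\beta\,\mathrm{CVaR}_\beta(G)$ at least
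$$\max_\zeta\sup_{\pi'}\mathbb E^{\pi'}_xf_\zeta(G)-C\sqrt\varepsilon.$$
The first term is $\beta$ times the optimal $\mathrm{CVaR}_\beta$.

(b) The function $u$ is the same in both MDPs. By Theorem 5.2, their optimal expected utilities differ by at most $C\sqrt\varepsilon$ for every 1-Lipschitz $f$. Let $\eta$ be achievable in the first MDP, and let $\mathcal D$ be the achievable set of the second. The set $\mathcal D$ is convex, since policies may randomize at the start. The 1-Lipschitz functions on $[0,1]$ with $f(0)=0$ form a compact convex set. By Sion's minimax theorem,
$$\inf_{\eta'\in\mathcal D}W_1(\eta,\eta')=\max_f\Big(\eta[f]-\sup_{\eta'\in\mathcal D}\eta'[f]\Big)\le C\sqrt\varepsilon.$$
Exchanging the two MDPs completes the proof. ∎

**Proof of Proposition 5.4.** The initial state has reward $1/2$ and two actions. Each action leads to a uniformly random state of its own closed two-state component, with rewards $0$ and $1$, in which actions have no effect. In the first MDP, the two components follow the kernels $P$ and $Q$ from the proof of Proposition 4.2. In the second MDP, these kernels are exchanged.

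Let the agent consist of the two constant-action policies, with their SMs from the first MDP. By Lemma B.2, these SMs have error at most $\varepsilon$ in both MDPs. In each MDP, one of the two policies is optimal for any given reward. The agent is therefore $\varepsilon$-accurate in both.

Take $f(z)=-|z-1/2|$. The first action of any policy has the same law in both MDPs. In one of them, the policy thus enters the component governed by $Q$ with probability at least $1/2$. By (5), its loss there is at least $\frac12\gamma\sqrt\varepsilon/30\ge\sqrt\varepsilon/120$. ∎
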